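# Beyond the Optimal Bandwidth: Second Order Estimation of the Invariant Distribution Function of a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how far smoothness of the invariant density can reduce the mean integrated squared error of the empirical distribution function of a stationary Markov chain on $[0,1]$. The density is bounded away from zero and infinity and has Sobolev order $s>1$. The chain satisfies a uniform ergodicity condition, for which Doeblin's is enough. We show that the local minimax gain is given, within an asymptotic factor $\pi^2$, by an explicit convex program.

Kernel estimators with a nonrandom bandwidth have a locally uniform gain of order at most $n^{-(2s+2)/(2s+1)}$. For Metropolis type chains with a Lipschitz move density this order is optimal, and we find the exact constant. For other chains the optimal gain is larger by a power of $n$, and along a sequence of chains it can be any fixed fraction of the whole risk. The extra gain comes from using the high frequencies of the empirical characteristic function as control variates. An estimator that needs only $s$ and a radius attains the exact constant in the Metropolis case and, when $s\ge3/2$, the larger orders in our examples.

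## 1. Introduction

Let $X_1,\dots,X_n$ have common distribution function $F$ and density $f$. Given a symmetric kernel $W$ with density $w$, the estimator

$$\frac1n\sum_{t=1}^n W\Big(\frac{x-X_t}{h}\Big)\tag{1}$$

multiplies the empirical characteristic function $\hat\varphi(\lambda)$ by $\varphi_w(\lambda h)$, and so damps its high frequencies. For independent data and a good $h$, its mean integrated squared error (MISE) is below that of the empirical distribution function $\tilde F_n$ by a second order amount. Atuncar, Bessegato & Duczmal (2003), following Chiu (1991), choose $h$ from the frequencies below a cut-off and regard the others as noise. They treat independent samples, and name the invariant distribution function of a Markov chain as the next problem.

Behind the choice of $h$ lies a larger question: how much can any method gain from smoothness? For independent data it was answered by Golubev & Levit (1996). The gain has order $n^{-(2s+2)/(2s+1)}$ when $f$ has $s$ derivatives, and linear smoothing attains it. See Bowman, Hall & Prvan (1998) and Chacón, Monfort & Tenreiro (2014) for the corresponding theory of (1). Dalalyan & Kutoyants (2004) developed a second order theory for the invariant density of a scalar diffusion.

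For chains in discrete time, Penev (1991) and Greenwood & Wefelmeyer (1995) proved that $\tilde F_n$ is first order efficient. Kessler, Schick & Wefelmeyer (2001) found the information bound when the invariant law is parametric and the transitions are otherwise unrestricted. We know of no second order bound for a general chain.

We give such a bound for uniformly ergodic chains on $[0,1]$ satisfying Conditions 3.1 to 3.3 below, with $s>1$ and with no smoothness required of the transition kernel. The answer differs in kind from the independent one. The high frequencies of $\hat\varphi$ are still noise, but this noise can be correlated with the error at low frequencies. It should then be used to predict that error. A kernel estimator only discards it, and can therefore miss almost all of the available gain.

Several of our tools are borrowed. The inverse long-run covariance as the information in a marginal law is due to Kessler et al. (2001). Additive perturbations with prescribed marginals appear in Bickel, Ritov & Wellner (1991). The Bayes argument is a variant of the van Trees inequality (Gill & Levit, 1995), with the priors of Pinsker (1980) and Bickel (1981). The comparison with linear rules through rectangles follows Donoho, Liu & MacGibbon (1990). Dellaportas & Kontoyiannis (2012) and Belomestny et al. (2020) fit control variates for chains whose transition kernel or target is known; here neither is known.

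Section 2 defines the estimator and Section 3 states the general results. Section 4 exhibits chains for which kernel smoothing is far from optimal. Section 5 treats Metropolis–Hastings output. Proofs are in the Appendix.

## 2. Selection of the Correction

The observations form a stationary Markov chain on $[0,1]$ with transition kernel $P$ and invariant density $f$. Fix $s>1$ and $L>0$, and put

$$k=n^{1/(2s+1)}.$$

Thus $1/(nk)$ is the order of the gain for independent data.

Let $\lambda_j=\pi j$, $e_j(x)=\sqrt2\cos\lambda_jx$ for $j\ge1$, and $D=\operatorname{diag}(\lambda_j)$. A function of Lebesgue mean zero is identified with its coefficients in this basis, and $|\cdot|$ is its $L^2$ norm. We write $\Pi_a$ and $\Pi_{>a}$ for the projections on the indices $j\le a$ and $j>a$. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. A matrix is *finite* if it has finitely many nonzero entries. Put

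$$\theta_j=\int e_jf,\qquad Z_j=\frac1n\sum_{t=1}^ne_j(X_t)=\sqrt2\,\operatorname{Re}\hat\varphi(\lambda_j).$$

Smoothness is measured by $|D^s\theta|$. For $s=1$ its square would be the quantity $H=\int(f')^2$ estimated by Atuncar et al.

In the orthonormal basis $\sqrt2\sin\lambda_jx$, the functions $F(x)-x$ and $\tilde F_n(x)-x$ have coefficients $D^{-1}\theta$ and $D^{-1}Z$. We describe every estimator by its coefficients in this sense, and define

$$\operatorname{gain}(\hat F,P)=E_P\int_0^1(\tilde F_n-F)^2-E_P\int_0^1(\hat F-F)^2 .$$

A *filter* is an estimator with coefficients $(1-b_j)Z_j/\lambda_j$, where the $b_j$ are nonrandom. The estimator (1), reflected at $0$ and $1$, is the filter with $1-b_j=\varphi_w(\lambda_jh)$.

Now let every frequency correct every other one, by taking coefficients $D^{-1}Z-B^TZ$. If $\Sigma_n$ is $n$ times the covariance matrix of $Z$, the gain is

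$$n^{-1}\langle B,\Sigma_n(2D^{-1}-B)\rangle-|B^T\theta|^2.\tag{2}$$

Replace $\Sigma_n$ by the long-run covariance $\Sigma_{ij}=\sum_{l\in\mathbb Z}\operatorname{Cov}\{e_i(X_0),e_j(X_l)\}$, and take the worst $\theta$ with $|D^s\theta|\le L$. The result is $2\ell(B)-Q(B)$, where

$$\ell(B)=\frac1n\langle B,\Sigma D^{-1}\rangle,\qquad Q(B)=\frac1n\langle B,\Sigma B\rangle+L^2\|D^{-s}B\|^2 .$$

The central quantity of this paper is

$$\Gamma_n=\Gamma_n(L)=\sup_B\{2\ell(B)-Q(B)\}=\sup_{B\ne0}\frac{\ell(B)^2}{Q(B)},\tag{3}$$

the supremum being over Hilbert–Schmidt matrices.

As $\Sigma$ is unknown, we plug in an estimate. Put

$$m=\Big\lfloor\frac{k^{2s}}{\log n}\Big\rfloor,\qquad d=\lceil\log^2n\rceil,\qquad J=\lceil\log n\rceil,\qquad K=\Big\lfloor\frac{k^s}{\log^5n}\Big\rfloor,$$

and take $n$ so large that $J<k<K/2$. For $i,j\le K$ let $\bar e_i=m^{-1}\sum_{t\le m}e_i(X_t)$ and

$$\hat c_{ij}(l)=\frac1m\sum_{t\le m}e_i(X_t)e_j(X_{t+l})-\bar e_i\bar e_j,\qquad \hat\Sigma_{ij}=\hat c_{ij}(0)+\sum_{l=1}^d\{\hat c_{ij}(l)+\hat c_{ji}(l)\}.$$

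Define $\hat\ell$ by putting $\hat\Sigma$ in place of $\Sigma$ in $\ell$. Define $\hat Q$ likewise, after raising to $1/\log n$ all eigenvalues of $\hat\Sigma$ below that value.

Let $\mathcal B$ be the space of $K\times K$ matrices whose first $J$ rows vanish, and let $\Gamma_n^*$ be the supremum (3) restricted to $\mathcal B$. The strictly concave function $2\hat\ell-\hat Q$ has a unique maximizer $\hat B$ on $\mathcal B$. Our estimator $\hat F_n$ has coefficients

$$D^{-1}Z-\hat B^TZ^*,\tag{4}$$

where $Z^*$ is computed like $Z$ from the observations with $t>m+2d$. Projecting $\hat F_n$ in $L^2$ on the set of distribution functions can only lower its error. The tuning constants were chosen for the proofs, and we make no claim about moderate sample sizes.

## 3. Second Order Optimality

Let $P^*$ be the time reversal of $P$, and let $|\cdot|_f$ be the norm of $L^2(f)$. Call $u$ *centred* if $\int uf=0$. The conditions involve constants $M<\infty$ and $\varrho<1$.

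**Condition 3.1** *$M^{-1}\le f\le M$.*

**Condition 3.2** *$|Pu|_f\le\varrho|u|_f$ for all centred $u$.*

**Condition 3.3** *$\sum_{l\ge0}\|(P^*P)^lu\|_\infty\le M\|u\|_\infty$ for all bounded centred $u$.*

The last two hold if $P(x,dy)\ge\delta f(y)dy$ for some $\delta>0$, since $P$ and $P^*$ then contract centred functions by $1-\delta$ in every $L^p$. They also hold for every reversible uniformly ergodic chain. In Propositions 3.1 to 3.3 the positive constants $c,C$ and the $o(1)$ terms are uniform for given $s,L,M,\varrho$. The chain may therefore change with $n$.

To exclude superefficiency, we ask for a gain that holds near $P$. Let $q$ be the law of $(X_1,X_2)$, and put $\epsilon_n=k^{-1/2}/\log n$. Let $\mathcal N_n$ be the set of stationary chains $P'$ with

$$|dq'/dq-1|\le\epsilon_n,\qquad |D^s(\theta'-\theta)|\le L .$$

The *local minimax gain* is

$$G_n=\sup_{\hat F}\ \inf_{P'\in\mathcal N_n}\operatorname{gain}(\hat F,P').$$

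The supremum is over all estimators, including nonlinear ones and ones that depend on the centre $P$.

**Proposition 3.1 The minimax gain.** *Under Conditions 3.1 to 3.3,*

$$\{1-o(1)\}\,\Gamma_n(L)\ \le\ G_n\ \le\ \{1+o(1)\}\,\Gamma_n(L/\pi)\ \le\ \{\pi^2+o(1)\}\,\Gamma_n(L).$$

*Moreover $c/(nk)\le\Gamma_n\le C/n$, and $\Gamma_n(L)$ is the infimum over finite matrices $A$ of*

$$\Psi_L(A)=\frac1n\big\|\Sigma^{-1/2}(\Sigma D^{-1}-A)\big\|_2^2+\frac{\|D^sA\|_1^2}{n^2L^2}.\tag{5}$$

Up to a constant, then, the gain depends on the chain only through $\Sigma$. Any matrix in (3) bounds it from below, and any matrix in (5) bounds it from above. For a fixed chain, the choice $A=\Pi_j\Sigma D^{-1}\Pi_j$ with $j$ large gives $nG_n\to0$, in agreement with first order efficiency.

**Proposition 3.2 The limit of kernel smoothing.** *Under Conditions 3.1 to 3.3, every filter $\hat F$ satisfies*

$$\inf_{P'\in\mathcal N_n}\operatorname{gain}(\hat F,P')\le C/(nk).$$

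This covers any kernel and any nonrandom bandwidth, even if both are chosen with knowledge of $P$.

To state the result for (4), put $K_0=n^{1/(2s)}$ and

$$t_a=\|\Pi_{>a}\Sigma D^{-1}\|_2^2 .$$

The number $t_a$ measures the long-run covariance between $\tilde F_n$ and the frequencies beyond $a$.

**Proposition 3.3 The plug-in estimator.** *Let $\eta_n\to0$. Uniformly over chains satisfying Conditions 3.1 and 3.2 and $|D^s\Pi_{>J}\theta|\le L+\eta_n$,*

$$\operatorname{gain}(\hat F_n,P)\ge\{1-o(1)\}\Gamma_n^* .$$

*Under Conditions 3.1 and 3.2 we also have*

$$\Gamma_n^*\ge\frac c{nk},\qquad \Gamma_n\le C\Big(\Gamma_n^*+\frac{t_K}n\Big),\qquad \Gamma_n^*\ge\frac{c\,(t_{K_0}-t_K)}n .\tag{6}$$

**Corollary 3.4**

*(a) For all large $n$, $\hat F_n$ improves on $\tilde F_n$ by at least $c/(nk)$ at every chain satisfying Conditions 3.1 and 3.2 and $|D^s\theta|\le L$.*

*(b) Assume Conditions 3.1 and 3.2, and let $f$ be fixed with $|D^s\theta|<\infty$. Then $\inf_{P'\in\mathcal N_n}\operatorname{gain}(\hat F_n,P')\ge\{1-o(1)\}\Gamma_n^*$.*

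*(c) Suppose in addition that $P$ is fixed and satisfies Condition 3.3. If $t_K=O(1/k)$, or if $s\ge3/2$ and $t_j\asymp j^{-a}$ for some $a>0$, then the infimum in (b) is of the same order as $G_n$.*

The term $t_K$ in (6) accounts for correlations at frequencies that (4) does not examine. We do not claim that (4) is optimal when this term dominates. The boundary case $s=1$ is not covered, and in general we do not close the factor $\pi^2$. We do close it in Propositions 4.1(b) and 5.1.

## 4. Results for Folding Chains

For an integer $N\ge2$, let $T(x)=\pi^{-1}\arccos(\cos\pi Nx)$. This is the piecewise linear map that folds $[0,1]$ onto itself $N$ times. The *folding chain* moves from $x$ to $T(x)$ with probability $\varrho$, and otherwise to a new uniform point.

It has $f=1$ and satisfies Doeblin's condition. Since $Pe_j=\varrho e_{Nj}$, the nonzero entries of $\Sigma$ are

$$\Sigma_{j,N^lj}=\Sigma_{N^lj,j}=\varrho^l,\qquad l\ge0.\tag{7}$$

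Also $\operatorname{Var}Z_j=1/n$ exactly. Every filter therefore has the same MISE as for an independent uniform sample, and that of $\tilde F_n$ is $1/(6n)$. No bandwidth criterion based on the MISE can distinguish the two situations, yet their optimal gains can be very different.

**Proposition 4.1**

*(a) Let $N=2$ and $\varrho=2^{-\gamma}$. Then*

$$G_n\asymp n^{-1-\gamma/s}\ \text{ if }0<\gamma<\frac s{2s+1},\qquad G_n\asymp n^{-1-1/(2s+1)}\ \text{ if }\gamma>\frac s{2s+1}.$$

*If $s\ge3/2$, then $\hat F_n$ attains these orders uniformly on $\mathcal N_n$.*

*(b) Fix $\varrho\in(0,1)$ and let $N=N_n$ with $N_n/K_0\to\infty$. Then $G_n\sim\varrho^2/(6n)$. If also $N_n=o(K)$, which is possible when $s\ge3/2$, then uniformly on $\mathcal N_n$*

$$\operatorname{MISE}(\hat F_n)\le\{1-\varrho^2+o(1)\}\operatorname{MISE}(\tilde F_n).$$

For example, take $s=2$ and $\gamma=1/10$. The optimal gain has order $n^{-1.05}$, while the best filter gains $O(n^{-1.2})$. In (b), filters remove a vanishing fraction of the risk, while (4) removes the fraction $\varrho^2$, which may be as close to one as we like.

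The effect also occurs for reversible chains. Let $\omega=\omega_0+\sum_{l\ge1}2^{-\gamma l}e_{2^l}$, with the constant $\omega_0$ so large that $\omega\ge1$. Put $a=2/(1+\omega)$ and

$$P(x,dy)=\{1-a(x)\}\delta_x(dy)+\frac{a(x)a(y)}{\int a}\,dy .$$

Here $f=1$, and $u/a$ solves the Poisson equation for a centred $u$. Hence $\Sigma_{ij}=\int\omega e_ie_j$, and $\Sigma_{2^l+1,1}=2^{-\gamma l}/\sqrt2$ for $l\ge2$. The one-entry matrix in the proof of Proposition 4.1(a), with its row moved down by one, gives $G_n\ge cn^{-1-\gamma/s}$.

## 5. Application

Consider a fixed chain of the form

$$P(x,dy)=r(x)\delta_x(dy)+p(x,y)\,dy,\qquad p\text{ Lipschitz on }[0,1]^2,\qquad \sup r<1.\tag{8}$$

A Metropolis–Hastings chain whose target and proposal densities are positive and Lipschitz has this form, and it satisfies Conditions 3.1 to 3.3. Only its output is available to the estimator. Put

$$\tau=\int\frac{1+r}{1-r}\,f,\qquad \Lambda=\Big\{\frac{\pi s(2s+1)L^2n}{(s+1)\tau}\Big\}^{1/(2s+1)} .$$

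The number $\tau$ is the mean length of the run of ties containing a given observation.

**Proposition 5.1 The exact constant.** *Under (8) and Conditions 3.1 to 3.3,*

$$G_n\sim\Gamma_n\sim\Gamma_n^*\sim\frac{(s+1)\,\tau}{\pi s\,n\Lambda}.$$

*If $|D^s\theta|<\infty$, this gain is attained uniformly on $\mathcal N_n$ by $\hat F_n$. It is also attained by the filter with $b_j=0$ for $j\le J$ and $b_j=\min\{1,(\lambda_j/\Lambda)^{s+1}\}$ for $j>J$.*

For these chains a filter is therefore second order optimal among all estimators. Its gain is the one for independent data with $n$ replaced by $n/\tau$, and no other feature of the dependence matters.

The same correction applies to the bandwidth of Atuncar et al. The proof shows that $\Sigma_{jj}\to\tau$. Let $w$ have finite variance $\mu_2$, and suppose $0<H<\infty$. By (2), a Riemann sum and dominated convergence, the reflected estimator (1) has gain

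$$\frac{\tau h}n\int W(1-W)-\frac{\mu_2^2Hh^4}4+o\Big(\frac hn+h^4\Big)$$

as $h\to0$ and $n\to\infty$. Here we used $\int W(1-W)=\pi^{-1}\int_0^\infty\lambda^{-2}\{1-\varphi_w(\lambda)^2\}d\lambda$ (Chacón et al., 2014, Lemma 1). Their optimal bandwidth must thus be multiplied by $\tau^{1/3}$. Sköld & Roberts (2003) found the analogous correction for density estimation.

## Appendix

### Covariances

Put $\bar u=u-\int uf$, $u^+=(I-P)^{-1}\bar u$ and $u^-=(I-P^*)^{-1}\bar u$, with inverses taken on centred functions.

**Lemma A.1** *Assume Conditions 3.1 and 3.2.*

*(a) $\Sigma u=f(u^++u^--\bar u)$, $\ \langle v,\Sigma u\rangle=\langle v^+,(I-P^*P)u^+\rangle_f$, and $cI\le\Sigma\le CI$.*

*(b) A function of $(X_t)_{t\le i}$ and a function of $(X_t)_{t\ge i+l}$ have correlation at most $\varrho^l$. A sum of $m$ consecutive translates of $v(X_0,\dots,X_l)$ has variance at most $Cm(l+1)\operatorname{Var}v$. Also $\|\Sigma_m-\Sigma\|\le C/m$.*

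*(c) For large $n$, every $P'\in\mathcal N_n$ satisfies Conditions 3.1 and 3.2 with constants $2M$ and $(1+\varrho)/2$, and $\|\Sigma'-\Sigma\|\le C\epsilon_n$.*

*Proof.* Summing covariances over the lags gives the first formula in (a). The second follows on substituting $\bar u=u^+-Pu^+$ and $\bar v=v^+-Pv^+$. The bounds follow from Condition 3.2 and $M^{-1}|u|^2\le|\bar u|_f^2\le M|u|^2$. The first claim in (b) follows from the Markov property and Condition 3.2, and it implies the other two.

For (c), the density of $P'(x,\cdot)$ with respect to $P(x,\cdot)$ is within $3\epsilon_n$ of one, and $f'/f$ is within $\epsilon_n$ of one. (In this proof $f'$ is the invariant density of $P'$.) Put $P_0u=Pu-\int uf$ and $P_0'u=P'u-\int uf'$. On $L^2(f)$ we have $\|P_0\|\le\varrho$ and $\|P_0'-P_0\|\le4\epsilon_n$. This gives Condition 3.2 for $P'$, and

$$\|P_0'^{\,l}-P_0^l\|\le4\epsilon_nl(\varrho+4\epsilon_n)^{l-1}.$$

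The covariance under $P'$ at lag $l\ge1$ is $\int u\,(P_0'^{\,l}v)f'$, and at lag zero it changes by $O(\epsilon_n)|u||v|$. Sum over $l$. ∎

The matrix $B=k^{-1}(\Pi_{2k}-\Pi_k)$ lies in $\mathcal B$ and has $\ell(B)\ge c/(nk)$ and $Q(B)\le C/(nk)$. Together with $\|\Sigma D^{-1}\|_2\le C$, this gives

$$c/(nk)\le\Gamma_n^*\le\Gamma_n\le C/n.\tag{9}$$

Suppose that $\ell',Q'$ are formed from a symmetric $\Sigma'$ with $\|\Sigma'-\Sigma\|=o(1)$ and $\|(\Sigma'-\Sigma)D^{-1}\|_2^2=o(1/k)$. Since $\|B\|_2^2\le CnQ(B)$, (9) gives

$$Q'=\{1+o(1)\}Q,\qquad|\ell'-\ell|\le o(1)\,(\Gamma_n^*Q)^{1/2}.\tag{10}$$

On $\mathcal B$ only the $K\times K$ corners of $\Sigma$ and $\Sigma'$ matter. By Lemma A.1, (10) applies to the long-run covariance of any chain in $\mathcal N_n$, and also to its $\Sigma_n$.

### Chains with a prescribed invariant density

Assume Conditions 3.1 to 3.3. For a finite cosine sum $\psi$ define

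$$g=\psi/f,\qquad b=(I-P^*P)^{-1}(I-P^*)g,\qquad a=g-Pb .$$

These functions are centred and linear in $\psi$. Their supremum norms are at most $C\|\psi\|_\infty$, and their $L^2(f)$ norms are at most $C|\psi|$.

We have $a+Pb=g$ and $P^*a+b=g$. Hence both marginals of

$$q_\psi(dx,dy)=\{1+a(x)+b(y)\}\,q(dx,dy)$$

have density $f+\psi$. If $\|\psi\|_\infty=o(\epsilon_n)$ and $|D^s\psi|\le L$, then $q_\psi$ defines a stationary chain $P_\psi\in\mathcal N_n$ for large $n$. Under this chain write

$$\zeta(u)=\frac1n\sum_{t=1}^nu(X_t)-\int u\,(f+\psi).$$

**Lemma A.2** *For such $\psi$, the score of $X_1,\dots,X_n$ in a direction $\dot\psi$ is*

$$S=n\,\zeta(\Sigma^{-1}\dot\psi)+R,\qquad E_\psi R^2\le C(1+n\epsilon_n^2)|\dot\psi|^2 .$$

*Proof.* Let $\dot g,\dot a,\dot b$ correspond to $\dot\psi$. Differentiating the log likelihood gives

$$S=\frac{\dot g(X_1)}{1+g(X_1)}+\sum_{t<n}\Big\{\frac{\dot a(X_t)+\dot b(X_{t+1})}{1+a(X_t)+b(X_{t+1})}-\frac{\dot g(X_t)}{1+g(X_t)}\Big\}.$$

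Each summand equals $\dot b(X_{t+1})-P\dot b(X_t)$ plus a function of $(X_t,X_{t+1})$ whose $L^2$ norm is at most $C\epsilon_n|\dot\psi|$. Furthermore,

$$\sum_{t<n}\{\dot b(X_{t+1})-P\dot b(X_t)\}=\sum_{t\le n}(\dot b-P\dot b)(X_t)-\dot b(X_1)+P\dot b(X_n).$$

Let $u$ be $\dot b-P\dot b$ minus its Lebesgue mean, so that $u^+=\dot b$. For every $v$,

$$\langle v,\Sigma u\rangle=\langle v^+,(I-P^*)\dot g\rangle_f=\langle\bar v,\dot g\rangle_f=\int v\dot\psi .$$

So $u=\Sigma^{-1}\dot\psi$. Since $E_\psi S=0$, the remainder $R$ has mean zero. Lemma A.1(b,c) bounds its variance. ∎

### The Bayes bound

**Lemma A.3** *Let $\sigma_1\ge\sigma_2\ge\dots>0$ be finitely many numbers with sum $\sigma$. For a density $\nu$ supported in $\{|\xi|\le L\}$, with $\sqrt\nu$ Lipschitz on the whole space, put $\mathcal I=\sum_i\sigma_i^2E_\nu(\partial_i\log\nu)^2$. One such density has $L\sqrt{\mathcal I}=\pi\sigma$. For each $\eta\in(0,1/4)$, one has*

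$$L\sqrt{\mathcal I}\le\frac\sigma{1-2\eta}+\frac{8\sigma_1}{\eta^3}.$$

*Proof.* By scaling, take $L=1$. The density $\alpha^{-1}\cos^2(\pi x/2\alpha)$ on $[-\alpha,\alpha]$ has Fisher information $\pi^2/\alpha^2$. The product of these with $\alpha_i^2=\sigma_i/\sigma$ proves the first claim. It also proves the second when $\sigma_1>\eta^3\sigma$.

Otherwise, let $\phi$ be the centred Gaussian density with independent coordinates of variances $(1-2\eta)\sigma_i/\sigma$. Under $\phi$, the variable $|\xi|^2$ has mean $1-2\eta$ and variance at most $2\eta^3$. Let $\chi$ be one on $[0,1-\eta]$, zero on $[1,\infty)$ and linear in between. Take $\nu=\chi(|\xi|^2)^2\phi/\kappa$. The normalizing constant $\kappa$ is at least $1-2\eta$, by Chebyshev's inequality. Differentiating $\sqrt\nu$ and using Minkowski's inequality gives

$$\sqrt{\kappa\mathcal I}\le\sigma(1-2\eta)^{-1/2}+4\sigma_1/\eta.\qquad∎$$

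**Lemma A.4** *Assume Conditions 3.1 to 3.3. Let $A=A_n$ be finite with $\Psi_L(A)=O(\Gamma_n)$. Then $G_n\le\Psi_{L/\pi}(A)+o(\Gamma_n)$. If also $\|D^sA\|=o(n\sqrt{\Gamma_n})$, then $G_n\le\Psi_L(A)+o(\Gamma_n)$.*

*Proof.* We first construct a prior on $\mathcal N_n$. Put $\Omega=D^s+\epsilon_n^{-1}(\log n)D^{s/2}$. We claim that

$$\|\Omega A-D^sA\|_1=o(n\sqrt{\Gamma_n}).\tag{11}$$

The hypothesis gives $\|D^sA\|_1\le Cn\sqrt{\Gamma_n}$ and $\|A-\Sigma D^{-1}\|_2\le C\sqrt{n\Gamma_n}$. Write

$$\Pi_kA=\Pi_k\Sigma D^{-1}\Pi_k+\Pi_k\Sigma D^{-1}\Pi_{>k}+\Pi_k(A-\Sigma D^{-1}).$$

Bound the nuclear norm of the first term by the sum of its column norms. The other two terms have rank at most $k$. With (9), we obtain

$$\|\Pi_kA\|_1\le C\log n+C+C\sqrt{kn\Gamma_n}\le C(\log n)\,k^{-s}\,n\sqrt{\Gamma_n}.$$

Therefore

$$\|D^{s/2}A\|_1\le Ck^{s/2}\|\Pi_kA\|_1+Ck^{-s/2}\|D^sA\|_1\le C(\log n)k^{-s/2}n\sqrt{\Gamma_n}.$$

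This proves (11), because $s>1$.

Take a singular value decomposition $\Omega A=\sum_i\sigma_iu_iv_i^T$, and draw $\xi$ from a density $\nu$ of Lemma A.3. (If $A=0$, take $\xi=0$ and $\mathcal I=0$.) Put $\psi=\Omega^{-1}\sum_i\xi_iu_i$. Then $|D^s\psi|\le L$, and

$$\|\psi\|_\infty\le C|D^{s/2}\psi|\le C\epsilon_n/\log n .$$

So $P_\psi\in\mathcal N_n$.

Below, $E$ refers to the joint law of $\xi$ and the data $X$. The posterior mean minimizes the Bayes risk, so

$$G_n\le E\int\{\tilde F_n-E(F\mid X)\}^2=\sum_jE\big[E\{\zeta(e_j/\lambda_j)\mid X\}^2\big].\tag{12}$$

Put $B=D^{-1}-\Sigma^{-1}A$, and denote columns by $A_j,B_j$. Moving $\xi$ in the direction $(\sigma_iv_{ij})_i$ moves $\psi$ in the direction $A_j$. Let $S_j$ and $T_j$ be the derivatives in this direction of the log likelihood and of $\log\nu$. The integral over $\xi$ of a derivative of the joint density vanishes, so $E(S_j+T_j\mid X)=0$.

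Since $e_j/\lambda_j=B_j+\Sigma^{-1}A_j$, Lemma A.2 gives

$$E\{\zeta(e_j/\lambda_j)\mid X\}=E\{\zeta(B_j)-T_j/n-R_j/n\mid X\}.$$

The variables $\zeta(B_j)$ and $T_j$ are orthogonal, because $E\{\zeta(B_j)\mid\xi\}=0$. The three terms have the following sizes:

$$\sum_jE\zeta(B_j)^2=\frac{1+o(1)}n\langle B,\Sigma B\rangle,\qquad \sum_jET_j^2=\mathcal I,$$

$$\sum_j\frac{ER_j^2}{n^2}\le C\Big(\frac1{n^2}+\frac{\epsilon_n^2}n\Big)\|A\|_2^2=o(\Gamma_n).$$

These use, in turn, Lemma A.1, the orthonormality of the $v_i$, and $\|A\|_2\le C$ together with (9).

Jensen's and Minkowski's inequalities in (12) now bound $G_n$ by the first term of (5), plus $\mathcal I/n^2$, plus a term that is $o(\Gamma_n)$ as long as $\mathcal I=O(n^2\Gamma_n)$. By (11),

$$\sigma=\|D^sA\|_1+o(n\sqrt{\Gamma_n}),\qquad \sigma_1=\|D^sA\|+o(n\sqrt{\Gamma_n}).$$

The two priors of Lemma A.3 give the two assertions, the second on letting $\eta\to0$ after $n\to\infty$. ∎

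### Proof of Proposition 3.1

**Duality.** For $A$ with $\|D^sA\|_1<\infty$, put $B=D^{-1}-\Sigma^{-1}A$. For any $B'$,

$$\ell(B')=n^{-1}\langle B',\Sigma B\rangle+n^{-1}\langle D^{-s}B',D^sA\rangle\le\{Q(B')\Psi_L(A)\}^{1/2}.$$

Hence $\Gamma_n\le\inf\Psi_L$.

As a function of $D^sA$, $\Psi_L$ is convex, coercive and lower semicontinuous on the Hilbert–Schmidt space. It therefore has a minimizer $A$. Perturbing $D^sA$ by an arbitrary nuclear matrix, and then by a multiple of itself, gives

$$\|D^{-s}B\|\le\frac{\|D^sA\|_1}{nL^2},\qquad \frac{\langle B,A\rangle}n=\frac{\|D^sA\|_1^2}{n^2L^2}.$$

Thus $\ell(B)=\Psi_L(A)$ and $Q(B)\le\Psi_L(A)$, so that $\Gamma_n\ge\Psi_L(A)$. Finite matrices are dense in the nuclear norm, which proves the formula (5). The bounds on $\Gamma_n$ are (9).

**Lower bound on $G_n$.** Choose a finite $B$, scaled so that $\ell(B)=Q(B)\ge\{1-o(1)\}\Gamma_n$. Use the coefficients $D^{-1}Z-B^T(Z-\theta)$, where $\theta$ belongs to the centre $P$. Under $P'\in\mathcal N_n$ the gain is (2), with $\Sigma_n'$ for $\Sigma_n$ and $\theta'-\theta$ for $\theta$. By (10) it is at least $\{1-o(1)\}\Gamma_n$.

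**Upper bound on $G_n$.** From (3), $\Gamma_n(L/\pi)\le\pi^2\Gamma_n(L)$. Apply Lemma A.4 to a finite $A$ with $\Psi_{L/\pi}(A)\le\{1+o(1)\}\Gamma_n(L/\pi)$. ∎

### Proof of Proposition 3.2

Let $\psi_j=c_0k/(j\sqrt n)$ for $j\le k$, and $\psi_j=0$ otherwise. For small $c_0$ we have $|D^s\psi|\le L$. Also $\|\psi\|_\infty\le Ck^{1/2-s}\log n=o(\epsilon_n)$. Hence both chains $P_{\pm\psi}$ belong to $\mathcal N_n$.

Let $v_j\le C/n$ be the average of the variances of $Z_j$ under these two chains. The average of the two gains of a filter is

$$\sum_j\frac{(2b_j-b_j^2)v_j-b_j^2(\theta_j^2+\psi_j^2)}{\lambda_j^2}\le\sum_j\frac{v_j^2}{\lambda_j^2(v_j+\psi_j^2)}\le\sum_{j\le k}\frac C{nk^2}+\sum_{j>k}\frac C{nj^2}\le\frac C{nk}.\qquad∎$$

### Proof of Proposition 3.3

**The estimated matrix.** Let $\Delta=\hat\Sigma-\Pi_K\Sigma\Pi_K$. By Lemma A.1(b), $\hat c_{ij}(l)$ has mean squared error at most $C(l+1)/m$, and the omitted lags contribute $O(\varrho^d)$. So $E\Delta_{ij}^2\le Cd^3/m$, and

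$$E\|\Delta\|_2^2\le C\log^{-3}n,\qquad E\|\Delta D^{-1}\|_2^2\le Ck^{-s}\log^2n .$$

Let $\mathcal E$ be the event that $\|\Delta\|_2^2\le\log^{-1/2}n$ and $\|\Delta D^{-1}\|_2^2\le1/(k\log n)$. Its complement has probability $O(\log^{-5/2}n)$.

By homogeneity,

$$\hat\ell(\hat B)=\hat Q(\hat B)=\sup_{\mathcal B}\hat\ell^2/\hat Q .$$

On $\mathcal E$, for large $n$, no eigenvalue is raised and (10) applies. Both $\ell(\hat B)$ and $Q(\hat B)$ are then $\{1+o(1)\}\Gamma_n^*$.

On the whole sample space, $Q\le C(\log n)\hat Q$ and $\hat\ell^2\le CQ\,(\Gamma_n^*+\|\Delta D^{-1}\|_2^2/n)$ on $\mathcal B$. Hence

$$Q(\hat B)\le C(\log^2n)\big(\Gamma_n^*+\|\Delta D^{-1}\|_2^2/n\big),\qquad \ell(\hat B)^2\le\Gamma_n^*Q(\hat B).$$

The complement of $\mathcal E$ therefore contributes $o(\Gamma_n^*)$ to both expectations, and

$$E\,\ell(\hat B)\sim E\,Q(\hat B)\sim\Gamma_n^* .\tag{13}$$

The same bound shows that the entries of $\hat B$ never exceed a fixed power of $n$.

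**The gain.** The gain of (4) is

$$2E\langle D^{-1}(Z-\theta),\hat B^TZ^*\rangle-E|\hat B^TZ^*|^2 .$$

Put $n^*=n-m-2d$, and write $Z-\theta=(n^*/n)(Z^*-\theta)+V$, where $V$ is the contribution of the first $m+2d$ observations.

The matrix $\hat B$ depends only on $X_1,\dots,X_{m+d}$. The expectations involving only $\hat B$ and $Z^*$ are sums of polynomially many products of polynomially bounded variables. By Lemma A.1(b), we may compute them as if $\hat B$ and $Z^*$ were independent, with error $O(n^C\varrho^d)=o(\Gamma_n^*)$.

The first $J$ rows of $\hat B$ vanish, so $|\hat B^T\theta|\le(L+\eta_n)\|D^{-s}\hat B\|$. With (13), this gives

$$E|\hat B^TZ^*|^2=\frac1{n^*}E\langle\hat B,\Sigma_{n^*}\hat B\rangle+E|\hat B^T\theta|^2+o(\Gamma_n^*)\le\{1+o(1)\}\Gamma_n^*,$$

$$\frac{n^*}nE\langle D^{-1}(Z^*-\theta),\hat B^TZ^*\rangle=\frac1nE\langle\hat B,\Sigma_{n^*}D^{-1}\rangle+o(\Gamma_n^*)=\{1+o(1)\}\Gamma_n^* .$$

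Finally,

$$E|D^{-1}V|^2\le Cm/n^2\le C/(nk\log n)=o(\Gamma_n^*).$$

By the Cauchy–Schwarz inequality, the term involving $V$ is $o(\Gamma_n^*)$. This proves the bound on the gain.

**The inequalities (6).** The first is in (9). For the second, let $Q(B)=1$. Then $\|B\|_2\le C\sqrt n$ and $\|\Pi_JB\|_2\le CJ^{s+1/2}$. The matrix $B'=(\Pi_K-\Pi_J)B\Pi_K$ lies in $\mathcal B$ and has $Q(B')\le C$. Also

$$B-B'=\Pi_{>K}B+\Pi_KB\Pi_{>K}+\Pi_JB\Pi_K .$$

Consequently

$$\ell(B)\le C\big\{\sqrt{\Gamma_n^*}+\sqrt{t_K/n}+(nK)^{-1/2}+J^{s+1/2}/n\big\},$$

and the last two terms are $O(\sqrt{\Gamma_n^*})$ by (9).

The third inequality is trivial if $K_0\ge K$. Otherwise take $B=(\Pi_K-\Pi_{K_0})\Sigma D^{-1}\Pi_K\in\mathcal B$. Then

$$\ell(B)=\|B\|_2^2/n,\qquad Q(B)\le C\|B\|_2^2/n,\qquad \|B\|_2^2\ge t_{K_0}-t_K-C/K .$$

The term $C/K$ is absorbed by (9). ∎

### Proof of Corollary 3.4

Part (a) is immediate. For (b), every chain in $\mathcal N_n$ satisfies the hypotheses of Proposition 3.3 with $\eta_n=|D^s\Pi_{>J}\theta|\to0$. By (10), its value of $\Gamma_n^*$ is asymptotically that of the centre, uniformly on $\mathcal N_n$.

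In (c), either hypothesis gives $t_K/n=O(\Gamma_n^*)$ by (6). For the second one, note that $K/K_0\to\infty$ when $s\ge3/2$, so that $t_K=o(t_{K_0})$. Hence $\Gamma_n=O(\Gamma_n^*)$, and Proposition 3.1 applies. ∎

### Proof of Proposition 4.1

**Part (a).** Let $i$ be the power of two in $[K_0,2K_0)$, and let $B$ have the single nonzero entry $B_{i1}=1$. By (7), $\ell(B)=i^{-\gamma}/(\pi n)$ and $Q(B)\le C/n$. Thus $\Gamma_n\ge cn^{-1-\gamma/s}$. When $s\ge3/2$ this matrix lies in $\mathcal B$ for large $n$. Together with (9), this gives the lower bounds for $\Gamma_n$ and, when $s\ge3/2$, for $\Gamma_n^*$.

The upper bound uses only upper bounds for the entries of $\Sigma$. We may therefore assume $\gamma<s$, lowering $\gamma$ if necessary. Let $A$ retain the entries $(i,j)$ of $\Sigma D^{-1}$ with

$$j\le k,\qquad i\le\iota_j=(n/j)^{1/(2s)}.$$

Put $x_j=(j/\iota_j)^\gamma=(j/k)^\beta$, where $\beta=\gamma(2s+1)/(2s)$.

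Summing geometric series, for $j\le k$ the discarded part of column $j$ has norm at most $Cx_j/j$. Column $j$ of $D^sA$ has norm at most $C\iota_j^sx_j/j=C\sqrt n\,x_jj^{-3/2}$. Hence

$$n\Psi_L(A)\le C\Big\{\frac1k+\sum_{j\le k}\frac{x_j^2}{j^2}+\Big(\sum_{j\le k}\frac{x_j}{j^{3/2}}\Big)^2\Big\}.$$

This is $O(k^{-2\beta})=O(n^{-\gamma/s})$ if $\beta<1/2$, and $O(1/k)$ if $\beta>1/2$. Apply Proposition 3.1 and Corollary 3.4(b).

**Part (b).** Fix $j_0$. Let $B$ have columns $B_j=\varrho e_{Nj}/\lambda_j$ for $j\le j_0$, and zero columns afterwards. Then $n\ell(B)$ and $nQ(B)$ both tend to $\varrho^2\sum_{j\le j_0}\lambda_j^{-2}$. If $N=o(K)$, then $B\in\mathcal B$ for large $n$.

For $j<N$, (7) gives $\Sigma(e_j-\varrho e_{Nj})=(1-\varrho^2)e_j$. Taking $A=(1-\varrho^2)D^{-1}\Pi_{j_0}$, we obtain

$$n\Psi_L(A)\to\varrho^2\sum_{j\le j_0}\lambda_j^{-2}+\sum_{j>j_0}\lambda_j^{-2}.$$

Now let $j_0\to\infty$ and use $\sum\lambda_j^{-2}=1/6$. We get $n\Gamma_n(L)\to\varrho^2/6$ for every $L$, so the two bounds of Proposition 3.1 agree. The same limit holds for $n\Gamma_n^*$ if $N=o(K)$. By Lemma A.1, $\operatorname{MISE}(\tilde F_n)\sim1/(6n)$ uniformly on $\mathcal N_n$. Corollary 3.4(b) completes the proof. ∎

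### Proof of Proposition 5.1

**The form of $\Sigma$.** The function $r=1-\int p(\cdot,y)dy$ is Lipschitz. So is $f$, because $f(y)\{1-r(y)\}=\int f(x)p(x,y)dx$. Hence $P^*$ also has the form (8), with the same $r$.

The Poisson equation reads

$$(1-r)u^+=\bar u+\int p(\cdot,y)u^+(y)dy,$$

and similarly for $u^-$. By Lemma A.1(a),

$$\Sigma u=\omega u+Ru,\qquad \omega=f\,\frac{1+r}{1-r},$$

where $Ru$ has Lipschitz norm at most $C|u|$. For a Lipschitz function $v$ we have $|\Pi_{>a}v|\le C\operatorname{Lip}(v)/a$. In particular $\Sigma_{jj}\to\int\omega=\tau$.

**The lower bound.** Put $\gamma_n=(s+1)\tau/(\pi sn\Lambda)$. Let $b_j=\min\{1,(\lambda_j/\Lambda)^{s+1}\}$ and $B=\operatorname{diag}(b_j/\lambda_j)$. Riemann sums and the definition of $\Lambda$ give

$$\ell(B)\sim\gamma_n,\qquad \frac{\langle B,\Sigma B\rangle}n\sim\frac{2s\,\gamma_n}{2s+1},\qquad L^2\|D^{-s}B\|^2=L^2\Lambda^{-2s-2}=\frac{\gamma_n}{2s+1}.\tag{14}$$

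These relations persist if the entries with $j\le J$, or those with $j>K$, are deleted. Thus $\Gamma_n^*\ge\{1-o(1)\}\gamma_n$.

Suppose $|D^s\theta|<\infty$. Then $|D^s\Pi_{>J}\theta'|\le L+o(1)$ on $\mathcal N_n$. By (2) and (10), the stated filter gains at least $\{1-o(1)\}\gamma_n$ there. By Corollary 3.4(b), so does $\hat F_n$.

**The upper bound.** Let $N=\lfloor k^{2/3}\rfloor$ and $\omega_N=\tau+\Pi_N\omega$, and define $U_{ij}=\int\omega_Ne_ie_j$. Since $\omega_N\to\omega$ uniformly, $U$ is bounded and positive semidefinite for large $n$. It satisfies $U_{ij}=0$ for $|i-j|>N$, and $U_{jj}=\tau$ for $2j>N$.

Put $Y=D^{-1}-B$, a finite diagonal matrix, and $A=(U+\Pi_NR)Y$. Every column of $\Sigma-U-\Pi_NR$ has norm $O(1/N)$. Therefore

$$\|\Sigma D^{-1}-A-\Sigma B\|_2=O(1/N)=o(k^{-1/2}).$$

By (14), the first term of $\Psi_L(A)$ is asymptotic to $2s\gamma_n/(2s+1)$.

For the second term, summing column norms gives

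$$\|D^s\Pi_NRY\|_1\le CN^s\log n=o(k^s).$$

Let $V=D^sY=\operatorname{diag}(v_j)$. Then $v_j=\Lambda^{s-1}\chi(\lambda_j/\Lambda)$, where $\chi(x)=x^{s-1}(1-x^{s+1})_+$ is continuous with compact support. The entry $(i,j)$ of $D^sUY-V^{1/2}UV^{1/2}$ is

$$U_{ij}\big\{(\lambda_i^s-\lambda_j^s)Y_{jj}+\sqrt{v_j}\,(\sqrt{v_j}-\sqrt{v_i})\big\}.$$

It vanishes unless $j\le Ck$ and $|i-j|\le N$. In that range, uniform continuity of $\sqrt\chi$ bounds the expression in braces by $CNk^{s-1}/j+o(k^{s-1})$. Summing column norms again gives

$$\|D^sA-V^{1/2}UV^{1/2}\|_1=o(k^s).$$

The matrix $V^{1/2}UV^{1/2}$ is positive semidefinite and has operator norm $O(k^{s-1})$. Its nuclear norm is its trace,

$$\sum_jv_jU_{jj}\sim\frac{\tau(s+1)\Lambda^s}{\pi s(2s+1)} .$$

So the second term of $\Psi_L(A)$ is asymptotic to $\gamma_n/(2s+1)$, and $\Psi_L(A)\sim\gamma_n$. Hence $\Gamma_n\sim\Gamma_n^*\sim\gamma_n$.

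We also have $\|D^sA\|=o(k^s)=o(n\sqrt{\Gamma_n})$. The second part of Lemma A.4 gives $G_n\le\{1+o(1)\}\gamma_n$, and Proposition 3.1 gives the reverse inequality. ∎
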